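# A Short Proof of the Limit Theorem for the $\mathcal G$-Sum Process of a Functional Sample

Claude

*Autonomous unpublished manuscript*

**Abstract:** Danielius and Račkauskas proved a Gaussian limit theorem for weighted sums of a functional sample, uniformly over weights of bounded $q$-variation, $q<2$, and over directions satisfying an entropy condition. We derive their theorem from Donsker's theorem in $\mathbb R^d$ by one summation by parts and one geometric series. The argument uses no covering numbers, and it constructs the continuous version of the limit along the way. It applies to every bounded set of directions, so the entropy condition can be dropped.

**Keywords:** $p$-variation; functional data; change-point detection; invariance principle

**MSC:** 60F17; 62R10

## 1. Introduction

Let $X_1,\dots,X_n$ be random curves of the form
$$X_k(t)=g(k/n,t)+Y_k(t),\qquad t\in[0,1],\quad k=1,\dots,n,\tag{1}$$
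with an unknown non-random drift $g$ and independent, identically distributed, centered errors $Y_k$. A change in the mean of the sample is a jump of $g$ in its first variable. To calibrate a test of
$$H_0:\ g=0$$
against several changes at unknown places, one needs a limit theorem for weighted sums of the $X_k$ that is uniform over a large class of weights.

For a single change, Berkes et al. [1] based a test on principal components, and Aue et al. [2] gave a test without dimension reduction. For an arbitrary number of changes, Danielius and Račkauskas [3] introduced the $\mathcal G$-sum process and found its limit (Theorem 1 in [3], with its CUSUM form, Theorem 3 in [3]). Their proof rests on three substantial results:

- a central limit theorem under random entropy conditions (Theorem 2.11.1 in [4]);
- a uniform entropy bound for balls in the $q$-variation norm (see [5]);
- Dudley's criterion for the continuity of Gaussian processes [6].

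Norvaiša and Račkauskas [7] had treated real-valued linear processes with the same tools. Another approach to weighted sums combines Lépingle's martingale inequality [8] with the Love–Young inequality [9]. Corcuera et al. [10] discuss it for real-valued sums with one Hölder continuous weight process. Even with the short proof of Lépingle's inequality by Zorin-Kranich [11], this approach needs one argument over all scales to bound the $p$-variation of the partial sums, and a second to integrate against them.

The proof given here uses none of these five results. We show directly that step weights with $m$ pieces, wherever the pieces lie, give normalized sums of order at most $\sqrt m$. A weight of bounded $q$-variation is within $O(m^{-1/q})$ of such a step function. Since $q<2$, the products $m^{1/2-1/q}$ are summable over $m=2^j$. This reduces the theorem to a fixed number of steps and a fixed number of coordinates, where Donsker's theorem applies.

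The individual devices are known. The splitting of a martingale in Lemma 1 goes back to Pisier and Xu (Lemma 2.2 in [12]). We use the version of Mirek et al. (proof of Theorem 3.3 in [13]), rewritten as a recursion. The step approximation in Lemma 2 is classical; see Bergh and Peetre [14]. Łochowski [15] combined splittings of this kind with summation by parts to prove the Love–Young inequality. The final exchange of limits is the standard one of Theorem 3.2 in [16]. Our contribution is to combine these devices into a direct proof of the theorem of [3], under a weaker hypothesis.

Section 2 fixes the notation and states the results. Section 3 gives a consequence for change-point statistics. The proofs of the two theorems are in Section 4.

## 2. The $\mathcal G$-Sum Process and Its Limit

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2=L_2(0,1)$. The product $L_2\times L_2$ carries the distance
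$$\rho_2((f,\psi),(f',\psi'))=(\|f-f'\|^2+\|\psi-\psi'\|^2)^{1/2}.$$
For $q\ge1$ and $f:[0,1]\to\mathbb R$, put
$$v_q(f;[0,t])=\sup\Big\{\sum_{i=1}^m|f(t_i)-f(t_{i-1})|^q:\ 0=t_0\le\dots\le t_m=t,\ m\ge1\Big\}$$
and $v_q(f)=v_q(f;[0,1])$. The space $\mathcal W_q[0,1]$ consists of the functions with finite norm $\|f\|_{[q]}=\|f\|_{\sup}+v_q^{1/q}(f)$.

Let $\lambda(f)=\int_0^1f(t)\,dt$, and let
$$\lambda_{nk}(f)=n\int_{(k-1)/n}^{k/n}f(t)\,dt=\int_0^1f\Big(\frac{k-s}{n}\Big)\,ds.\tag{2}$$
The $\mathcal G$-sum process indexed by $\mathcal G=\mathcal F\times\Psi\subset L_2\times L_2$ is
$$\nu_n(f,\psi)=\sum_{k=1}^n\langle X_k,\psi\rangle\lambda_{nk}(f),\qquad(f,\psi)\in\mathcal G.$$
For bounded $\mathcal G$, we view it in the Banach space $\ell^\infty(\mathcal G)$ of bounded real functions on $\mathcal G$, with the supremum norm $\|\cdot\|_{\mathcal G}$. It is a continuous linear image of $(X_1,\dots,X_n)\in L_2^n$, so it is Borel measurable with separable range. The limits constructed below have the same properties, and no outer expectations are needed.

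**Assumption 1.** *The errors $Y,Y_1,Y_2,\dots$ are i.i.d. random elements of $L_2$ with $EY=0$ and $\sigma^2:=E\|Y\|^2<\infty$.*

This covers the jointly measurable, mean square continuous errors of [3], for which $\sigma^2=\int_0^1\gamma(t,t)\,dt$, where $\gamma$ is the covariance function. Let $\Gamma$ be the covariance operator of $Y$, and let $\nu_\gamma$ denote a centered Gaussian process on $L_2\times L_2$ with
$$E\nu_\gamma(f,\psi)\nu_\gamma(f',\psi')=\langle\Gamma\psi,\psi'\rangle\langle f,f'\rangle.\tag{3}$$
Besides $H_0$, we consider the local alternative
$$H_A:\ g(s,t)=u_n(s)a_n(t),\quad\text{where } u_n\to u\text{ in }\mathcal W_2[0,1]\text{ and }\sqrt n\,a_n\to a\text{ in }L_2.$$

**Theorem 1.** *Suppose that (1) and Assumption 1 hold. Let $\mathcal F$ be bounded in $\mathcal W_q[0,1]$ for some $1\le q<2$, and let $\Psi$ be bounded in $L_2$. Then $\nu_\gamma$ has a version on $L_2\times L_2$ whose paths are bounded and uniformly $\rho_2$-continuous on $\mathcal F\times\Psi$, and:*

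*(1a) Under $H_0$,*
$$n^{-1/2}\nu_n\xrightarrow[n\to\infty]{\mathcal D}\nu_\gamma\quad\text{in }\ell^\infty(\mathcal F\times\Psi).$$

*(1b) Under $H_A$, with $\Delta(f,\psi)=\langle u,f\rangle\langle a,\psi\rangle$,*
$$n^{-1/2}\nu_n\xrightarrow[n\to\infty]{\mathcal D}\nu_\gamma+\Delta\quad\text{in }\ell^\infty(\mathcal F\times\Psi).$$

In [3], the covering numbers of $\Psi$ in $L_2$ are required to satisfy
$$\int_0^1\sqrt{\log N(\varepsilon,\Psi)}\,d\varepsilon<\infty.\tag{4}$$
Such a set is covered by finitely many balls and is therefore bounded. Hence Theorem 1 contains Theorem 1 of [3].

In the same way, the next result contains Theorem 3 of [3]. It concerns the CUSUM process
$$\mu_n(f,\psi)=\sum_{k=1}^n\langle X_k-\overline X_n,\psi\rangle\lambda_{nk}(f),\qquad\overline X_n=\frac1n\sum_{k=1}^nX_k.$$

**Theorem 2.** *Under the conditions of Theorem 1, there is a centered Gaussian process $\mu_\gamma$ on $L_2\times L_2$ with covariance*
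$$E\mu_\gamma(f,\psi)\mu_\gamma(f',\psi')=\langle\Gamma\psi,\psi'\rangle\,[\langle f,f'\rangle-\lambda(f)\lambda(f')]$$
*whose paths are bounded and uniformly $\rho_2$-continuous on $\mathcal F\times\Psi$, and:*

*(2a) Under $H_0$, $n^{-1/2}\mu_n\xrightarrow{\mathcal D}\mu_\gamma$ in $\ell^\infty(\mathcal F\times\Psi)$.*

*(2b) Under $H_A$, $n^{-1/2}\mu_n\xrightarrow{\mathcal D}\mu_\gamma+\widetilde\Delta$ in $\ell^\infty(\mathcal F\times\Psi)$, where*
$$\widetilde\Delta(f,\psi)=[\langle u,f\rangle-\lambda(u)\lambda(f)]\langle a,\psi\rangle.$$

## 3. Test Statistics

The unit ball of $L_2$ fails (4), but it is an admissible $\Psi$ in Theorem 2. One can therefore maximize over all directions instead of selecting principal components. Let $W_n(t)=\sum_{k=1}^n(X_k-\overline X_n)\lambda_{nk}(\mathbf 1_{[0,t]})$ be the polygonal CUSUM process. For $p>2$, define
$$T_n(p)=\sup_{\|\psi\|\le1}v_p^{1/p}(\langle W_n,\psi\rangle).$$
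Put $q=p/(p-1)$. Let $\mathcal F_q$ consist of the functions $\sum_{i=1}^m b_i\mathbf 1_{(t_{i-1},t_i]}$ with $m\ge1$, $0=t_0<\dots<t_m=1$ and $\sum_i|b_i|^q\le1$.

**Corollary 1.** *Suppose that (1) and Assumption 1 hold, and let $\mathcal G=\mathcal F_q\times\{\psi:\|\psi\|\le1\}$. Then $n^{-1/2}T_n(p)$ converges in distribution to $\|\mu_\gamma\|_{\mathcal G}$ under $H_0$, and to $\|\mu_\gamma+\widetilde\Delta\|_{\mathcal G}$ under $H_A$.*

**Proof.** As in Section 3.3 of [3], the duality of $\ell^p$ and $\ell^q$ gives $T_n(p)=\|\mu_n\|_{\mathcal G}$. By Minkowski's inequality, $\|f\|_{[q]}\le3$ on $\mathcal F_q$. Since $q<2$, Theorem 2 and the continuous mapping theorem apply. □

## 4. Proofs of Theorems 1 and 2

Apart from elementary facts on weak convergence and Wiener integrals, we use only the following textbook result.

**Donsker's theorem.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. centered, square integrable vectors in $\mathbb R^d$ with covariance matrix $\Sigma$. The polygonal line taking the value $n^{-1/2}(\eta_1+\dots+\eta_k)$ at $k/n$, $0\le k\le n$, converges in distribution in $C([0,1];\mathbb R^d)$ to a Brownian motion with covariance $\Sigma$.*

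For $d=1$, this is Theorem 8.2 in [16]. Coordinatewise tightness and the multivariate central limit theorem give the general case.

Throughout this section,
$$S_n(f)=n^{-1/2}\sum_{k=1}^n\lambda_{nk}(f)Y_k\in L_2.$$
Let $\mathcal E_m$ be the set of functions $h:[0,1]\to[-1,1]$ that are constant on each piece of some partition of $[0,1]$ into at most $m$ intervals. A single point counts as an interval. The suprema in the next two lemmas are Lipschitz functions of $(Y_1,\dots,Y_n)$, hence measurable.

**Lemma 1.** *Under Assumption 1, for all $m,n\ge1$,*
$$E\sup_{h\in\mathcal E_m}\|S_n(h)\|\le3\sigma\sqrt m.$$

**Proof.** We may assume $\sigma>0$. Put $\varepsilon=\sigma/\sqrt m$ and $\xi_k=n^{-1/2}Y_k$. We add up the $\xi_k$ and reset the total to zero whenever its norm exceeds $\varepsilon$. That is, $U_0=0$ and
$$(U_k,R_k)=\begin{cases}(U_{k-1}+\xi_k,\ 0)&\text{if }\|U_{k-1}+\xi_k\|\le\varepsilon,\\(0,\ U_{k-1}+\xi_k)&\text{otherwise.}\end{cases}$$
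Then $\|U_k\|\le\varepsilon$ and $\varepsilon\|R_k\|\le\|R_k\|^2$. Since $\xi_k$ is centered and independent of $U_{k-1}$,
$$E\|U_k\|^2+E\|R_k\|^2=E\|U_{k-1}+\xi_k\|^2=E\|U_{k-1}\|^2+\sigma^2/n.$$
Summing over $k$ gives $\sum_{k=1}^nE\|R_k\|^2\le\sigma^2$, and so $\sum_{k=1}^nE\|R_k\|\le\sigma^2/\varepsilon$.

For $h\in\mathcal E_m$, put $c_k=\lambda_{nk}(h)$ for $k\le n$ and $c_{n+1}=0$. By (2), $|c_k|\le1$ and $\sum_{k=1}^n|c_k-c_{k+1}|\le v_1(h)+1\le2m$. As $\xi_k=R_k+U_k-U_{k-1}$, summation by parts yields
$$\|S_n(h)\|=\Big\|\sum_{k=1}^nc_kR_k+\sum_{k=1}^n(c_k-c_{k+1})U_k\Big\|\le\sum_{k=1}^n\|R_k\|+2m\varepsilon.$$
The right side does not depend on $h$, and its mean is at most $\sigma^2/\varepsilon+2m\varepsilon=3\sigma\sqrt m$. □

Fix $1\le q<2$. Let $\mathcal B=\{f:\|f\|_{[q]}<1\}$, $\beta=1/q-1/2>0$ and $C=3\sqrt2/(1-2^{-\beta})$.

**Lemma 2.** *Each $f\in\mathcal B$ is the uniform limit of functions $f_j\in\mathcal E_{2^j}$, depending only on $f$ and $q$, such that $f_0=0$ and, under Assumption 1,*
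$$E\sup_{f\in\mathcal B}\|S_n(f-f_j)\|\le C\sigma2^{-\beta j}\qquad\text{for all }n\ge1,\ j\ge0.\tag{5}$$

**Proof.** The function $V(t)=v_q(f;[0,t])$ takes values in $[0,1)$. Appending the point $t$ to a partition of $[0,s]$ shows that
$$|f(t)-f(s)|^q\le V(t)-V(s),\qquad s\le t.$$
In particular, $V$ is nondecreasing. The level sets of $\lfloor2^jV\rfloor$ therefore partition $[0,1]$ into at most $2^j$ intervals, and on each of them $f$ oscillates by at most $2^{-j/q}$. These partitions refine one another as $j$ increases.

For $j\ge1$, define $f_j$ on each interval of the $j$th partition as the infimum of $f$ over that interval. Then $f_j\in\mathcal E_{2^j}$ and $f_j\le f_{j+1}\le f\le f_j+2^{-j/q}$. Hence $f_j\to f$ uniformly, and
$$2^{j/q}(f_{j+1}-f_j)\in\mathcal E_{2^{j+1}}.$$
With $f_0=0$, this inclusion also holds for $j=0$. Since $S_n(f-f_j)=\sum_{i\ge j}S_n(f_{i+1}-f_i)$, Lemma 1 bounds the left side of (5) by
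$$\sum_{i\ge j}2^{-i/q}\cdot3\sigma2^{(i+1)/2}=C\sigma2^{-\beta j}.\qquad\square$$

**Proof of Theorem 1 (1a).** By rescaling $f$ and $\psi$ and then restricting the index set, it suffices to treat $\mathcal G=\mathcal B\times\{\psi:\|\psi\|\le1\}$. Put $Z_n(f,\psi)=\langle S_n(f),\psi\rangle$. Under $H_0$, we have $n^{-1/2}\nu_n=Z_n$.

*Approximation.* Choose an orthonormal basis $(e_r)$ of $L_2$ with $\Gamma e_r=\theta_re_r$, so that $\sum_r\theta_r=\sigma^2$. Let $\pi_j$ be the orthogonal projection onto the span of $e_1,\dots,e_j$. For a sequence $x=(x_r)$ in $C[0,1]$, define
$$(A_jx)(f,\psi)=\sum_{r\le j}\langle\psi,e_r\rangle\int_0^1f_j\,dx_r,\qquad(f,\psi)\in\mathcal G.$$
Each integral is a sum of at most $2^j$ increments of $x_r$ with coefficients in $[-1,1]$. Thus $A_jx$ is a bounded linear function of $(x_1,\dots,x_j)$ with values in $\ell^\infty(\mathcal G)$.

Let $w_n=(w_{nr})_r$ consist of the polygonal lines $w_{nr}(t)=\langle S_n(\mathbf 1_{[0,t]}),e_r\rangle$. Then $(A_jw_n)(f,\psi)=\langle S_n(f_j),\pi_j\psi\rangle$, and so
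$$(Z_n-A_jw_n)(f,\psi)=\langle S_n(f-f_j),\pi_j\psi\rangle+\langle(I-\pi_j)S_n(f),\psi\rangle.$$
Apply (5) to the first term. To the second, apply (5) at level $0$ with the errors $(I-\pi_j)Y_k$. This gives
$$\sup_nE\|Z_n-A_jw_n\|_{\mathcal G}\le\delta_j:=C\sigma2^{-\beta j}+C\Big(\sum_{r>j}\theta_r\Big)^{1/2}\xrightarrow[j\to\infty]{}0.\tag{6}$$

*Convergence.* Let $B=(B_r)$ be independent Brownian motions with $EB_r(1)^2=\theta_r$. By Donsker's theorem, any finitely many coordinates of $w_n$ converge jointly in distribution to those of $B$. Fatou's lemma for convergence in distribution and (6) give
$$E\|A_iB-A_jB\|_{\mathcal G}\le\liminf_{n\to\infty}E\|A_iw_n-A_jw_n\|_{\mathcal G}\le\delta_i+\delta_j.$$
So $(A_jB)$ is a Cauchy sequence in the Banach space of integrable, separably valued random elements of $\ell^\infty(\mathcal G)$. Its limit $Z$ satisfies $E\|Z-A_jB\|_{\mathcal G}\le\delta_j$. For every bounded $1$-Lipschitz function $\varphi$ on $\ell^\infty(\mathcal G)$,
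$$|E\varphi(Z_n)-E\varphi(Z)|\le2\delta_j+|E\varphi(A_jw_n)-E\varphi(A_jB)|.$$
Letting $n\to\infty$ and then $j\to\infty$ proves that $Z_n\xrightarrow{\mathcal D}Z$.

*The limit.* The series of independent Wiener integrals
$$\nu(f,\psi)=\sum_r\langle\psi,e_r\rangle\int_0^1f\,dB_r,\qquad f,\psi\in L_2,$$
converges in mean square and defines a centered Gaussian process with covariance (3). This covariance is continuous, so $(A_jB)(f,\psi)=\nu(f_j,\pi_j\psi)$ tends to $\nu(f,\psi)$ in mean square. Hence $Z(f,\psi)=\nu(f,\psi)$ almost surely for each $(f,\psi)\in\mathcal G$.

Since $|\lambda_{nk}(f)|\le\sqrt n\|f\|$, every path of $Z_n$ is a bounded bilinear form, and thus is uniformly $\rho_2$-continuous on $\mathcal G$. The uniformly continuous functions form a closed subset of $\ell^\infty(\mathcal G)$. By the portmanteau theorem, $Z$ lies in this subset almost surely, and we set $Z=0$ on the exceptional event. The required version $\nu_\gamma$ equals $Z$ on $\mathcal G$ and $\nu$ elsewhere. □

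**Proof of Theorem 1 (1b).** Put $\widetilde u_n(t)=u_n(\lceil nt\rceil/n)$. Under $H_A$,
$$n^{-1/2}\nu_n(f,\psi)=Z_n(f,\psi)+\langle\widetilde u_n,f\rangle\langle\sqrt n\,a_n,\psi\rangle.\tag{7}$$
Moreover,
$$\|\widetilde u_n-u_n\|^2=\frac1n\int_0^1\sum_{k=1}^n\Big|u_n\Big(\frac kn\Big)-u_n\Big(\frac{k-s}n\Big)\Big|^2ds\le\frac{v_2(u_n)}n\to0,$$
so $\widetilde u_n\to u$ in $L_2$. Since $\mathcal F$ and $\Psi$ are bounded in $L_2$, the last term of (7) tends to $\Delta(f,\psi)$ uniformly on $\mathcal F\times\Psi$. Part (1a) and Slutsky's lemma finish the proof. □

**Proof of Theorem 2.** Write $f^\circ=f-\lambda(f)$. Since $\sum_k\lambda_{nk}(f)=n\lambda(f)$, we have $\mu_n(f,\psi)=\nu_n(f^\circ,\psi)$. The class $\{f^\circ:f\in\mathcal F\}$ is bounded in $\mathcal W_q[0,1]$. Apply Theorem 1 to this class and put $\mu_\gamma(f,\psi)=\nu_\gamma(f^\circ,\psi)$.

The substitution $f\mapsto f^\circ$ preserves supremum norms of processes, so both convergence statements carry over. It is a contraction of $L_2$, so uniform continuity carries over too. The covariance and the drift follow from $\langle f^\circ,f'^\circ\rangle=\langle f,f'\rangle-\lambda(f)\lambda(f')$ and $\Delta(f^\circ,\psi)=\widetilde\Delta(f,\psi)$. □

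**Remark 1.** Donsker's theorem alone does not give uniformity over $\mathcal F$, even in one dimension. For $q>1$, the paths $x_m(t)=m^{1/q-1}\sin(2\pi mt)$ tend to zero uniformly, and the weights $h_m(t)=m^{-1/q}\cos(2\pi mt)$ are bounded in $\mathcal W_q[0,1]$, yet $\int_0^1h_m\,dx_m=\pi$. The uniformity over both weights and directions comes from Lemmas 1 and 2, through (6).

## References

1. Berkes, I.; Gabrys, R.; Horváth, L.; Kokoszka, P. Detecting changes in the mean of functional observations. *J. R. Stat. Soc. Ser. B* **2009**, *71*, 927–946.
2. Aue, A.; Rice, G.; Sönmez, O. Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. Ser. B* **2018**, *80*, 509–529.
3. Danielius, T.; Račkauskas, A. Multiple change-point detection in a functional sample via the $\mathcal G$-sum process. *Mathematics* **2022**, *10*, 2294.
4. van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
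5. Norvaiša, R.; Račkauskas, A. Convergence in law of partial sum processes in $p$-variation norm. *Lith. Math. J.* **2008**, *48*, 212–227.
6. Dudley, R.M. Sample functions of the Gaussian process. *Ann. Probab.* **1973**, *1*, 66–103.
7. Norvaiša, R.; Račkauskas, A. Uniform asymptotic normality of weighted sums of short-memory linear processes. *arXiv* **2019**, arXiv:1909.11434.
8. Lépingle, D. La variation d'ordre $p$ des semi-martingales. *Z. Wahrsch. Verw. Gebiete* **1976**, *36*, 295–316.
9. Young, L.C. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **1936**, *67*, 251–282.
10. Corcuera, J.M.; Nualart, D.; Podolskij, M. Asymptotics of weighted random sums. *arXiv* **2014**, arXiv:1402.1414.
11. Zorin-Kranich, P. Weighted Lépingle inequality. *arXiv* **2019**, arXiv:1908.05937.
12. Pisier, G.; Xu, Q. The strong $p$-variation of martingales and orthogonal series. *Probab. Theory Relat. Fields* **1988**, *77*, 497–514.
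13. Mirek, M.; Stein, E.M.; Zorin-Kranich, P. Jump inequalities via real interpolation. *arXiv* **2018**, arXiv:1808.04592.
14. Bergh, J.; Peetre, J. On the spaces $V_p$ $(0<p\le\infty)$. *Boll. Un. Mat. Ital.* **1974**, *10*, 632–648.
15. Łochowski, R.M. A new theorem on the existence of the Riemann–Stieltjes integral and an improved version of the Loéve–Young inequality. *arXiv* **2014**, arXiv:1403.5413.
16. Billingsley, P. *Convergence of Probability Measures*, 2nd ed.; Wiley: New York, NY, USA, 1999.
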